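\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}

\title{Oblique projections and the non-compact Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G$ be a Brownian motion on $GL(N,\mathbb{C})$ and let $n\le N/2$. Auer, Demni and Gilliers showed that the eigenvalues of the product of the $n\times n$ corners of $GG^{\star}$ and $(GG^{\star})^{-1}$ evolve as a non-compact Jacobi particle system. We give a short, self-contained proof. These eigenvalues are the squared nonzero singular values of an oblique projection which solves a linear equation without drift, and the coefficients of the particle system follow from its idempotence. We also check directly that, for every starting point, the eigenvalues are almost surely distinct and larger than one at all positive times.
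\end{abstract}

\keywords{Brownian motion on the complex general linear group; oblique projection; singular values; non-compact Jacobi particle system.}
\maketitle

\section{Introduction}

\subsection{Brownian motion on positive definite matrices and its truncations}
Let $\cZ$ be an $N\times N$ matrix of independent complex Brownian motions of variance $t/N$. For vectors $x,y,p,q\in\mathbb{C}^N$, its It\^o table reads
\begin{equation}\label{Table}
(x^{\star}d\cZ\,y)(p^{\star}d\cZ\,q)=0,\qquad
(x^{\star}d\cZ\,y)\overline{(p^{\star}d\cZ\,q)}=(x^{\star}p)\overline{(y^{\star}q)}\,\frac{dt}{N}.
\end{equation}
The solution of the stochastic differential equation (SDE)
\begin{equation*}
dG(t)=G(t)\,d\cZ(t),\qquad G(0)\in GL(N,\mathbb{C}),
\end{equation*}
is the left-invariant Brownian motion on $GL(N,\mathbb{C})$, and $H:=GG^{\star}$ is the complex version of a diffusion on positive definite matrices studied in \cite{NRW}. Write $\pi_n$ for the upper-left $n\times n$ corner of a matrix. This paper is about the spectrum of the non-Hermitian process
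\begin{equation*}
J(t):=\pi_n(H(t))\,\pi_n(H^{-1}(t)),\qquad t\ge0.
\end{equation*}

\subsection{The non-compact Jacobi process}
Non-compact Jacobi processes are, up to a change of variables, the radial Heckman--Opdam processes of type $BC$ \cite{Sch,AVW}. Baudoin, Demni and Wang \cite{BDW} obtained one of them by matrix stochastic calculus from Brownian motion on $U(N-n,n)$. The model $J$ and its link with these processes originate in Auer's dissertation \cite{Auer}. Auer, Demni and Gilliers \cite[Theorem 3.6]{ADG} proved that if $n\le N/2$ and $J(0)$ has distinct eigenvalues, then the eigenvalues of $J$ solve, up to their first collision, a rescaled form of the system in \cite{BDW}. They then deduced from \cite{BDW} that collisions do not occur.

The proof in \cite{ADG} works with $J$ itself. It first extends Bru's theorem \cite{Bru} to non-Hermitian matrices, through the stochastic logarithm of the eigenvector matrix. It then obtains SDEs for $H$, $H^{-1}$ and $J$, and computes the covariation of two arbitrary entries of $J$. A separate argument, by matrix inequalities or by Schur complements, places the spectrum in $[1,\infty)$.

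\subsection{Our contributions}
We give a simpler proof of that theorem, restated as Theorem \ref{Main} below. Let $P:=I_n\oplus0_{N-n}$. We replace $J$ by the oblique projection $X:=G^{-1}PG$, whose squared nonzero singular values are the eigenvalues of $J$. Everything then follows from the two relations
\begin{equation*}
X^2=X,\qquad dX=X\,d\cZ-d\cZ\,X.
\end{equation*}
The first one determines the inner products between the left and right singular vectors of $X$ that we need. By the second one, these inner products determine the covariance of the noise. It remains to insert this covariance into the second-order expansion of an eigenvalue of a \emph{Hermitian} matrix, whose few lines of proof are included. No extension of Bru's theorem is needed, and no SDE for $H$, $H^{-1}$, $J$ or an eigenvector is written. The lower bound on the spectrum becomes the Cauchy--Schwarz inequality. The geometric and large-$N$ results of \cite{ADG} are not considered here.

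Section 2 contains the linear algebra and Section 3 the proof of the theorem. Section 4, which that proof does not use, treats collisions and degenerate starting points without appealing to \cite{BDW}.

\medskip
{\bf Acknowledgment}: Deriving eigenvalue dynamics from second-order perturbation theory is Dyson's method \cite{Dyson}. The singular value structure of an oblique projection is classical, see \cite{Afriat} and also \cite{FH}. Conjugating a projection by a \emph{unitary} Brownian motion is the usual construction of the compact Jacobi process \cite{Demni,CDK}. Our contribution is to recognize $X$ behind $J$ and to carry out the computation there. All comparisons are with \cite{ADG}; we have not examined the proofs in \cite{Auer}.

\section{The oblique projection and its singular values}
This section is deterministic, and we omit the time variable.

\begin{definition}
For $1\le n\le N$, set $X:=G^{-1}PG$.
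\end{definition}

Take a singular value decomposition of $X$, that is, orthonormal bases $(u_i)$, $(v_i)$ of $\mathbb{C}^N$ and numbers $\sigma_1\ge\dots\ge\sigma_N\ge0$ such that
\begin{equation}\label{SVD}
Xv_i=\sigma_iu_i,\qquad u_i^{\star}X=\sigma_iv_i^{\star},\qquad 1\le i\le N.
\end{equation}
Put $\lambda_i=\lambda_i(X):=\sigma_i^2$. Since $X$ has rank $n$, we have $\lambda_i=0$ exactly when $i>n$.

\begin{lemma}\label{Projection}
The eigenvalues of $J$ are $\lambda_1,\dots,\lambda_n$. They are at least one, and
\begin{equation}\label{Overlap}
\sigma_i\,v_i^{\star}u_j=\delta_{ij},\qquad 1\le i,j\le n.
\end{equation}
\end{lemma}

\begin{proof}
The matrices
\begin{equation*}
X^{\star}X=(G^{\star}PH^{-1}P)(PG)\qquad\text{and}\qquad J\oplus0_{N-n}=(PG)(G^{\star}PH^{-1}P)
\end{equation*}
have the same characteristic polynomial, whence the first claim. For $j\le n$, the vector $u_j$ lies in the range of the idempotent $X$, so $Xu_j=u_j$. Therefore $\sigma_iv_i^{\star}u_j=u_i^{\star}Xu_j=\delta_{ij}$. Taking $i=j$ and using $|v_i^{\star}u_i|\le1$ gives $\sigma_i\ge1$.
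\end{proof}

The next lemma is the Rayleigh--Schr\"odinger expansion \cite[Chapter II]{Kato}, written for $X^{\star}X$.

\begin{lemma}\label{Perturbation}
Let $X$ be any $N\times N$ matrix, decomposed as in \eqref{SVD}, and suppose that $\lambda_i$ is a simple eigenvalue of $X^{\star}X$. Then the function $\lambda_i$ is smooth near $X$ and, with $e_{jk}:=u_j^{\star}Ev_k$,
\begin{equation}\label{Taylor}
\lambda_i(X+E)=\lambda_i+2\sigma_i\re e_{ii}+\sum_{j=1}^N|e_{ji}|^2
+\sum_{\substack{j\le N\\ j\ne i}}\frac{|\sigma_ie_{ij}+\sigma_j\overline{e_{ji}}|^2}{\lambda_i-\lambda_j}+O(\|E\|^3).
\end{equation}
\end{lemma}

\begin{proof}
In the basis $(v_j)$, the matrix $(X+E)^{\star}(X+E)$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_N)+A$, where
\begin{equation*}
A_{jk}=\sigma_je_{jk}+\sigma_k\overline{e_{kj}}+\sum_{l}\overline{e_{lj}}\,e_{lk}.
\end{equation*}
By the implicit function theorem, its $i$-th eigenvalue and the associated eigenvector $w$, normalized by $w_i=1$, are smooth in $E$ near $0$. Row $j\ne i$ of the eigenvalue equation gives $w_j=A_{ji}/(\lambda_i-\lambda_j)+O(\|E\|^2)$. Row $i$ reads $\lambda_i(X+E)=\lambda_i+A_{ii}+\sum_{j\ne i}A_{ij}w_j$, and \eqref{Taylor} follows.
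\end{proof}

\section{The eigenvalue process of $J$}

\begin{theorem}[{\cite[Theorem 3.6]{ADG}}]\label{Main}
Let $n\le N/2$, suppose that $J(0)$ has distinct eigenvalues, and let $T$ be the first time at which two eigenvalues of $J$ meet. There are independent real Brownian motions $B_1,\dots,B_n$ such that, for $1\le i\le n$ and $t<T$,
\begin{equation}\label{SDE}
d\lambda_i=\frac{2\sqrt{\lambda_i(\lambda_i-1)}}{\sqrt N}\,dB_i+\frac2N\,b_i(\lambda)\,dt,
\end{equation}
where $\lambda=(\lambda_1,\dots,\lambda_n)$ and
\begin{align}
b_i(\lambda)&=N\lambda_i-n+\sum_{\substack{j\le n\\ j\ne i}}\frac{2\lambda_i\lambda_j-\lambda_i-\lambda_j}{\lambda_i-\lambda_j}\label{Drift1}\\
&=(N-2n+2)\lambda_i-1+2\lambda_i(\lambda_i-1)\sum_{\substack{j\le n\\ j\ne i}}\frac1{\lambda_i-\lambda_j}.\label{Drift2}
\end{align}
\end{theorem}

\begin{proof}
The map $G\mapsto G^{-1}PG$ is holomorphic, so the first identity in \eqref{Table} removes the It\^o correction, and $dX=X\,d\cZ-d\cZ\,X$. By \eqref{SVD},
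\begin{equation*}
\xi_{ij}:=u_i^{\star}\,dX\,v_j=\sigma_i\,v_i^{\star}d\cZ\,v_j-\sigma_j\,u_i^{\star}d\cZ\,u_j,\qquad 1\le i,j\le N.
\end{equation*}
Now $\sigma_iv_i^{\star}u_i$ equals $1$ for $i\le n$ by \eqref{Overlap}, and $0$ for $i>n$. Hence \eqref{Table} gives $\xi_{ij}\xi_{kl}=0$ and
\begin{equation}\label{Variance}
|\xi_{ij}|^2=|\xi_{ji}|^2=c_{ij}\frac{dt}{N},\qquad c_{ij}:=\lambda_i+\lambda_j-2\cdot\mathbf{1}_{\{i,j\le n\}}.
\end{equation}

Before $T$, each of $\lambda_1,\dots,\lambda_n$ is a simple eigenvalue of $X^{\star}X$, so It\^o's formula applies to $\lambda_i(X)$. It consists in substituting $dX$ for $E$ in \eqref{Taylor}. (The singular vectors only serve to express the derivatives of $\lambda_i$ at the current point, so they need not be chosen regularly in time.) Using \eqref{Variance}, and then $\lambda_j=0$ for $j>n$, we get
\begin{align}
d\lambda_i&=2\sigma_i\re\xi_{ii}+\frac1N\Bigg[c_{ii}+\sum_{\substack{j\le N\\ j\ne i}}c_{ij}\Big(1+\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)\Bigg]dt\nonumber\\
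&=2\sigma_i\re\xi_{ii}+\frac2N\Bigg[\lambda_i-1+(N-n)\lambda_i+\sum_{\substack{j\le n\\ j\ne i}}\frac{\lambda_i(\lambda_i+\lambda_j-2)}{\lambda_i-\lambda_j}\Bigg]dt.\label{Raw}
\end{align}
The last bracket equals both \eqref{Drift1} and \eqref{Drift2}, because
\begin{equation*}
\frac{\lambda_i(\lambda_i+\lambda_j-2)}{\lambda_i-\lambda_j}
=\lambda_i-1+\frac{2\lambda_i\lambda_j-\lambda_i-\lambda_j}{\lambda_i-\lambda_j}
=-\lambda_i+\frac{2\lambda_i(\lambda_i-1)}{\lambda_i-\lambda_j}.
\end{equation*}

Finally, for distinct $i,j\le n$, the vectors $u_i,v_i$ are orthogonal to $u_j,v_j$ by \eqref{Overlap}, so $\xi_{ii}\overline{\xi_{jj}}=0$. The martingale parts $dM_i:=2\sigma_i\re\xi_{ii}$ therefore satisfy
\begin{equation*}
dM_i\,dM_j=\delta_{ij}\,2\lambda_ic_{ii}\frac{dt}{N}=\delta_{ij}\,s_i^2\,dt,\qquad s_i:=\frac{2\sqrt{\lambda_i(\lambda_i-1)}}{\sqrt N}.
\end{equation*}
Set $dB_i:=dM_i/s_i$ when $t<T$ and $s_i>0$, and $dB_i:=d\beta_i$ otherwise, where $\beta$ is an auxiliary Brownian motion in $\mathbb{R}^n$ independent of $\cZ$. By L\'evy's characterization, $B$ is a Brownian motion in $\mathbb{R}^n$, and $dM_i=s_i\,dB_i$ before $T$.
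\end{proof}

\begin{remark}
The same computation covers $n>N/2$. Put $r:=N-n$. Both $X$ and $X^{\star}$ fix the intersection of their ranges, which has dimension at least $n-r$. Hence $\lambda_{r+1}=\dots=\lambda_n=1$. As long as $\lambda_1>\dots>\lambda_r>1$, formula \eqref{Raw} holds for $i\le r$. Each unit eigenvalue contributes $\lambda_i$ to its bracket, exactly as a zero eigenvalue does. So $(\lambda_1,\dots,\lambda_r)$ then solves \eqref{SDE} with $r$ in place of $n$.
\end{remark}

\section{Collisions and arbitrary starting points}
Let $\mathcal{W}:=\{\lambda\in\mathbb{R}^n:\lambda_1>\dots>\lambda_n>1\}$ and $a:=N-2n$. The next proposition shows that $T=\infty$ and that the auxiliary noise $\beta$ is never used. It also covers the starting point $G(0)=I_N$. The proof is McKean's classical argument \cite{McKean}, used for eigenvalues in \cite{NRW,Bru}; compare \cite[Corollary 2.8]{BDW}.

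\begin{proposition}\label{NoCollision}
Let $n\le N/2$ and let $G(0)\in GL(N,\mathbb{C})$ be arbitrary. Almost surely, $\lambda(t)\in\mathcal{W}$ for all $t>0$, and \eqref{SDE} holds on $[0,\infty)$.
\end{proposition}

\begin{proof}
Suppose first that $\lambda(0)\in\mathcal{W}$, and let $\zeta$ be the exit time from $\mathcal{W}$. Define
\begin{equation*}
V:=\prod_{i<j}(\lambda_i-\lambda_j),\qquad U:=\sum_i\log(\lambda_i-1),\qquad
\mathcal{A}:=\sum_i\Big[\lambda_i(\lambda_i-1)\partial_i^2+\big((a+2)\lambda_i-1\big)\partial_i\Big],
\end{equation*}
with indices in $\{1,\dots,n\}$. The polynomial $\mathcal{A}V$ is antisymmetric and its degree is at most that of $V$, so $\mathcal{A}V=cV$ for a constant $c$. By \eqref{Drift2}, the generator of \eqref{SDE} is $(2/N)\mathcal{L}$, where
\begin{equation*}
\mathcal{L}f=\mathcal{A}f+2\sum_i\lambda_i(\lambda_i-1)\frac{\partial_iV}{V}\,\partial_if=\frac{\mathcal{A}(Vf)}{V}-cf.
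\end{equation*}
Consequently, on $\mathcal{W}$,
\begin{equation*}
\mathcal{L}\Big(\frac1V\Big)=-\frac cV,\qquad
\mathcal{L}U=\sum_i\frac{(a+1)\lambda_i-1}{\lambda_i-1}+n(n-1)\ge0.
\end{equation*}
Thus $\Phi(t):=e^{2ct/N}/V(\lambda(t))-U(\lambda(t))$ is, on $[0,\zeta)$, a continuous local martingale minus a nondecreasing process. The path $\lambda$ is continuous on $[0,\infty)$, since $G$ is. On $\{\zeta<\infty\}$, therefore, $\Phi(t)\to+\infty$ as $t\uparrow\zeta$, and so does its local martingale part. This is impossible for a time-changed Brownian motion. Hence $\zeta=\infty$ almost surely.

Now let $G(0)$ be arbitrary. The product of $\det(J-I_n)$ and of the discriminant of the characteristic polynomial of $J$ is a real-analytic function of $G$, which vanishes exactly when $\lambda\notin\mathcal{W}$. It is not identically zero: indeed
\begin{equation*}
G=\begin{pmatrix}I_n&C\\0&I_{N-n}\end{pmatrix}\qquad\text{gives}\qquad J=I_n+CC^{\star},
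\end{equation*}
and $C$ may have $n$ distinct nonzero singular values since $n\le N-n$. As $GL(N,\mathbb{C})$ is connected, the zero set of this function is Lebesgue negligible. For $s>0$, the law of $G(s)$ has a density, as does that of any Riemannian Brownian motion \cite[Chapter 4]{Hsu}. So $\lambda(s)\in\mathcal{W}$ almost surely. The Markov property of $G$ at the times $s=1/k$, $k\ge1$, and the first part of the proof give the first claim.

The formula $dB_i=2\sigma_i\re\xi_{ii}/s_i$ now makes sense for all $t>0$. Since $dB_i\,dB_j=\delta_{ij}\,dt$, it defines a Brownian motion on $[0,\infty)$, and \eqref{SDE} holds on every interval $[s,t]$ with $s>0$. To let $s\downarrow0$, we check that the drift is integrable at zero. The fractions in \eqref{Drift1} are antisymmetric in $(i,j)$ and nonnegative for $i<j$. In the sum of the first $k$ equations, only those with $i\le k<j$ survive, and all the other terms have finite limits as $s\downarrow0$. Each fraction is therefore integrable at zero, by monotone convergence.
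\end{proof}

\begin{remark}
Write $\lambda_i=\cosh^2x_i$ with $x_i\ge0$. Since $\lambda_i-\lambda_j=\sinh(x_i-x_j)\sinh(x_i+x_j)$, It\^o's formula turns \eqref{SDE}, inside $\mathcal{W}$, into the Heckman--Opdam equation of type $BC_n$:
\begin{gather*}
dx=\frac{dB}{\sqrt N}+\frac1N\nabla\Psi(x)\,dt,\\
\Psi(x):=\sum_i\Big(a\log\sinh x_i+\frac12\log\sinh2x_i\Big)+\sum_{i<j}\log\big(\sinh(x_i-x_j)\sinh(x_i+x_j)\big).
\end{gather*}
The function $\Psi$ is concave on $\{x_1>\dots>x_n>0\}$. As in \cite{CL}, the distance between two solutions driven by the same $B$ is then nonincreasing. So for every starting point, \eqref{SDE} has pathwise uniqueness among continuous solutions lying in $\mathcal{W}$ at positive times.
\end{remark}

\end{document}
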